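# Bayesian DAG Sampling Is Hard Even When Learning Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers of Bayesian network structures are commonly tested on data drawn from a sparse network. We determine, almost exactly, the cost of approximating the posterior on such data, when the network has $n$ nodes, bounded degree, and strong local dependencies, and the number of data points $m$ is at least a fixed power of $n$. The generating structure can then be learned in polynomial time. First, we show that posterior sampling is nevertheless NP-hard, even if the generating network is given, and that it requires time $\exp(\Omega(n/\log m))$ under the gap exponential time hypothesis. The same holds for estimating arc probabilities or the normalizing constant. Second, we solve all three tasks in time $\mathrm{poly}(n,m)\exp(O(n\log\log m/\log m))$.

## 1 INTRODUCTION

A Bayesian network (BN) describes a multivariate distribution by a directed acyclic graph (DAG) and one conditional distribution per node. In the Bayesian approach to structure learning, data are summarized by a posterior distribution over DAGs (Heckerman et al., 1995). Questions about the structure are then answered by averaging, usually over a sample of DAGs.

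Exact methods for averaging and sampling take time exponential in the number of nodes $n$ (Tian and He, 2009; Talvitie et al., 2019; Harviainen and Koivisto, 2024). Larger problems are therefore left to Markov chains (Madigan and York, 1995; Friedman and Koller, 2003; Grzegorczyk and Husmeier, 2008; Kuipers and Moffa, 2017). Nikzad et al. (2025) made such chains much faster by skipping rejected moves and pruning parent sets, and Nikzad and Koivisto (2026) added further moves. Nikzad et al. separate the task of approximating the posterior from that of recovering the generating graph. They test their sampler, *Gibby*, on data drawn from sparse benchmark networks. For the larger networks, the evidence of accuracy is that independent runs agree.

Can any fast algorithm be reliable on data of this kind? The classical hardness results do not tell. They use specially designed data (Chickering, 1996) or distributions with hidden variables (Chickering et al., 2004), and they make even the best DAG hard to find. For data from a sparse network with strong dependencies, previous work rather suggests a positive answer. The generating Markov equivalence class can be found in polynomial time (Spirtes et al., 2000; Kalisch and Bühlmann, 2007). Its members can be counted and sampled in polynomial time (Wienöbst et al., 2023), although a local chain on them may be slow (Bernstein and Tetali, 2017). Zhou and Chang (2023) even proved rapid mixing for a Gaussian posterior over equivalence classes, assuming that every node ordering admits a sparse independence map. They identified the sizes of the classes as the obstacle to analyzing posteriors over DAGs.

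This paper gives a negative answer and determines the cost of the problem up to a factor of $\log\log m$ in the exponent, where $m$ is the number of data points. Section 2 fixes the model and bounds the score of every DAG relative to the generating one.

In Section 3, we show that approximating the posterior is *NP-hard even when the generating network is known and has the highest score*. No polynomial amount of data and no polynomial arc penalty removes the hardness. It is well known that priors on DAGs favor large equivalence classes (Madigan et al., 1996). We construct networks in which a few redundant arcs can make the class exponentially larger, but the opportunities to do so exclude one another. The posterior then selects a nearly maximum independent set of a given graph.

In Section 4, we give a *subexponential-time* sampler for all networks in our setting. Almost all posterior mass lies on DAGs in which only $O(n/\log m)$ nodes have exceptional parent sets. We sum over those parent sets with an exponential-time algorithm and over the rest of the graph in polynomial time. To our knowledge, neither a hardness result nor a subexponential algorithm has been published for the DAG posterior in this setting.

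## 2 PRELIMINARIES

We first recall the posterior, then specify the data-generating networks, and finally compare the scores of equivalence classes.

### 2.1 The DAG Posterior

Let $N=\{1,\ldots,n\}$, and let each variable $x_i$ have $r\ge 2$ states. For a DAG $G=(N,A)$, write $A_i$ for the parent set of $i$. All DAGs on $N$ are subject to a maximum indegree $d\ge 3$.

We use the model of Nikzad et al. (2025). The structure prior is proportional to $c^{-|A|}$ for a rational $c\ge1$. This covers the uniform prior, $c=1$, and the sparse prior, $c=n$. The marginal likelihood is the BDeu score with a fixed rational equivalent sample size $\nu$. Thus the posterior is $\pi(G)/Z$, where $\pi(G)=\prod_i\pi_i(A_i)$, $Z=\sum_G\pi(G)$, and

$$
\pi_i(S)=c^{-|S|}\,\frac{M(S\cup\{i\})}{M(S)},\qquad
M(S)=\frac{\Gamma(\nu)}{\Gamma(\nu+m)}\prod_{z}\frac{\Gamma(\nu r^{-|S|}+m_z)}{\Gamma(\nu r^{-|S|})}. \tag{1}
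$$

Here $z$ runs through the values of $x_S$, and $m_z$ is the number of data points with that value.

### 2.2 Regular Networks

The data set $X$ consists of $m$ independent draws from a BN $(G^*,f)$. We measure conditional dependence by

$$
\mathrm{dep}(i,j\mid S)=\max_z\big|f(z_i,z_j,z_S)-f(z_i,z_S)\,f(z_j\mid z_S)\big|.
$$

Call a path *open given $S$* if its colliders belong to $S$ and its other nodes do not. Fix constants $\Delta\ge5$, $\ell\ge4$, and $\beta>0$.

**Definition 1** ($\delta$-regular). *A BN $(G^*,f)$ is $\delta$-regular if*

- *(R1) every node has at most $d$ parents and at most $\Delta$ neighbors, and every entry of every conditional probability table is at least $\beta$;*
- *(R2) $f$ is faithful to $G^*$; and*
- *(R3) $\mathrm{dep}(i,j\mid S)\ge\delta$ whenever $|S|\le d$ and some path of at most $\ell$ arcs between $i$ and $j$ is open given $S$.*

Condition (R3) is a short-range form of strong faithfulness (cf. Uhler et al., 2013). Throughout, we assume that there are enough data, in the sense that

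$$
m^{(r-1)^2/4}\ge\max\{c,\,n^{\kappa}\}\quad\text{and}\quad m\ge\delta^{-4},\qquad\text{where }\kappa=2^{d+2}(d+3). \tag{2}
$$

Suppose $\delta$ is constant and $c$ is polynomial in $n$. For binary variables, (2) then asks that $m$ exceed a fixed power of $n$. For any $\epsilon>0$, it allows $m=n^{\epsilon}$ if $r$ is a large enough constant. All claims below are for sufficiently large $n$, and hidden constants may depend on $r,d,\Delta,\ell,\beta$, and $\nu$.

### 2.3 Scores of Equivalence Classes

A *subfamily* of $G$ is a set $S\cup\{i\}$ with $\emptyset\ne S\subseteq A_i$. By acyclicity, the set determines its *head* $i$. Let $\mathcal C(G)$ be the collection of subfamilies. It is the support of the characteristic imset of Hemmecke et al. (2012): two DAGs are Markov equivalent exactly when they have the same subfamilies.

For any set function $F$, with Möbius transform $\tilde F(S)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}F(R)$, we have

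$$
\sum_i\big(F(A_i\cup\{i\})-F(A_i)\big)=\sum_i\tilde F(\{i\})+\sum_{S\in\mathcal C(G)}\tilde F(S). \tag{3}
$$

In particular, $\pi(G)$ depends only on $\mathcal C(G)$.

Let $\mathcal D(G)$ be the symmetric difference of $\mathcal C(G)$ and $\mathcal C(G^*)$, and let $s(G)=|\mathcal D(G)|$. A member of $\mathcal D(G)$ is *extra* if it belongs to $\mathcal C(G)$, and *missing* otherwise. At most $n^{(d+1)s}$ equivalence classes have $s(G)=s$.

For each DAG $G$, fix a topological order. The words "earlier," "later," and "last" refer to this order.

**Definition 2** (faulty). *A node $j$ is faulty in $G$ if $\mathrm{dep}(i,j\mid A_j)\ge\delta$ for some earlier node $i\notin A_j$. The number of faulty nodes is denoted by $v(G)$.*

**Proposition 1** (Suppl. A.1). *Let $(G^*,f)$ be $\delta$-regular. With probability $1-O(1/n)$ over the data, every DAG $G$ satisfies*

$$
\frac{\pi(G)}{\pi(G^*)}\le e^{-v(G)\sqrt m/16}\prod_{S\in\mathcal D(G)}m^{-(r-1)^{|S|}/8}, \tag{4}
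$$

*and every DAG $G$ along which $f$ factorizes satisfies*

$$
\frac{\pi(G)}{\pi(G^*)}\ge\prod_{S\in\mathcal D(G)}m^{-(r-1)^{|S|}}. \tag{5}
$$

In words, each difference from $G^*$ multiplies the score by at most $\theta:=m^{-(r-1)^2/8}$. By (2),

$$
n^{d+1}\theta\le\sqrt\theta\le m^{-1/16}. \tag{6}
$$

So the highest-scoring DAGs are exactly those equivalent to $G^*$. Moreover, taking one DAG from every other class gives a total score of only $o(\pi(G^*))$. Any difficulty must therefore come from the sizes of the classes.

## 3 HARD NETWORKS

We consider three tasks, each with a lenient accuracy requirement. Here $\epsilon_0>0$ is an absolute constant, specified in Suppl. A.4.

- **Sampling.** Output a random DAG whose distribution is within total variation distance $0.99$ of the posterior.
- **Arc probabilities.** Estimate the posterior probability of every arc to within $\epsilon_0$.
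- **Normalization.** Estimate $\ln Z$ to within $\epsilon_0 n$.

An algorithm *solves* a task if it meets the requirement with probability at least $2/3$ over the data and, for the last two tasks, its own random choices.

The randomized *gap exponential time hypothesis*, Gap-ETH, asserts that for some constant $\gamma'>0$, no randomized algorithm running in time $2^{o(k)}$ distinguishes satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment violates at least $\gamma' k$ clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Theorem 2** (Suppl. A.4). *Let $m=m(n)$ and $c=c(n)$ be computable in time polynomial in $n$ and satisfy (2), with $m$ nondecreasing and $\ln m\le n^{1/3}$. Consider generating graphs with at most three parents and five neighbors per node, in either of the following settings.*

- *(I) The maximum indegree $d\ge3$ is arbitrary, and $r$ is any sufficiently large power of two. The networks are $\delta$-regular, for suitable positive constants $\beta$ and $\delta$ that depend only on $r$, $d$, and $\ell$.*
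- *(II) The variables are binary, $d=3$, and $m\ge n^C$ for a suitable constant $C$. The entries $f(x_i=1\mid x_{A^*_i})$ are drawn independently and uniformly from $4^n$ equally spaced points spanning $[1/4,3/4]$, and the success probability includes this draw.*

*Suppose an algorithm, given the data and the generating network, solves one of the three tasks. If $m$ and the running time are polynomial in $n$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If the running time is $\mathrm{poly}(n,m)\exp(o(n/\log m))$, then Gap-ETH is false.*

Setting (I) shows that the hardness does not rely on weak dependencies or on a tight indegree bound. Setting (II) shows that it does not rely on large state spaces or on tuned parameters.

### 3.1 Wires

A *block* has two *joints*, $u$ and $u'$, and four *inner nodes*, $a,b,p,q$. Its skeleton is the union of the cliques

$$
\{u,a,b\},\qquad\{a,b,p,q\},\qquad\{b,p,q,u'\}.
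$$

It has eleven edges, and every inner node has at least four neighbors. Call an orientation *moral* if it is acyclic and has no v-structure.

The block has *four* moral orientations in which $u$ is a source. Indeed, avoiding v-structures forces the arcs from $a$ and $b$ to $p$ and $q$, and those from $b,p,q$ to $u'$. The edges $ab$ and $pq$ can be oriented freely.

It has *six* moral orientations in which $u'$ is a source. Now the arcs from $b,p,q$ to $a$ and from $a,b$ to $u$ are forced, while the triangle $bpq$ can be ordered freely.

A *wire* is a sequence of $L$ blocks, each sharing a joint with the next. Directing all blocks forward leaves $4^L$ orientations, whereas directing them all backward leaves $6^L$. The degrees of the inner nodes will prevent a good DAG from turning a wire backward partway along.

### 3.2 Encoding Independent Sets

Let $H$ be an undirected graph with $k$ vertices, maximum degree three, and independence number $\alpha$. The DAG $G^*$ has a parentless *edge node* $y_e$ for each edge $e$ of $H$. For each vertex $u$ of $H$, it has a wire with joints $u_0,\ldots,u_L$. The inner nodes of block $t$ are $a_t,b_t,p_t,q_t$, with the dependence on $u$ suppressed. Table 1 gives the arcs. There are at most $5kL+5k/2$ nodes, each with at most three parents and five neighbors.

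**Table 1:** Parent sets in the wire of vertex $u$, for $t=1,\ldots,L$

| Node | $u_0$ | $a_t$ | $b_t$ | $p_t$ | $q_t$ | $u_t$ |
|---|---|---|---|---|---|---|
| Parents | $Y_u:=\{y_e:e\ni u\}$ | $u_{t-1}$ | $u_{t-1},a_t$ | $a_t,b_t$ | $a_t,b_t,p_t$ | $b_t,p_t,q_t$ |

We can reverse the wire of $u$, and still represent $f$, by placing $Y_u$ after $u_0$ and making it a clique. This costs a fixed power of $m$ in the score and gains a factor of $(3/2)^L$ in the number of DAGs. For $L$ a large multiple of $\ln m$, the gain dominates. However, the wires of two adjacent vertices cannot both be reversed cheaply, because some node where they meet would need four parents.

Call a node *bad* in $G$ if it is faulty or has at least four parents. A wire is *dirty* if it contains a bad node, and *clean* otherwise. The wire of $u$ is *marked* if $G$ contains the arc $a_3\to u_2$. Put $\Lambda=4^{kL}\pi(G^*)$.

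**Proposition 3** (Suppl. A.2). *Let $3\le L\le\sqrt m/134$. If $d\ge4$, assume also that $r\ge3$ and $L\le(r-1)^5(\ln m)/134$. Let $(G^*,f)$ be $\delta$-regular, and let the data satisfy (4) and (5). Then*

- *(i) in every DAG, the clean marked wires correspond to an independent set of $H$;*
- *(ii) the DAGs with $\rho$ clean marked wires and $h$ dirty wires have total score at most $\Lambda\,(3/2)^{L(\rho-h)}\,(2^{28}L)^k$;*
- *(iii) $Z\ge\Lambda\,(3/2)^{L\alpha}\,m^{-4(r-1)^3k}$.*

Consequently, a posterior sample has about $\alpha$ marked wires. Since $k=\Theta(n/\log m)$, Theorem 2 follows from the hardness of approximating $\alpha$.

*Remark 1.* The hardness persists when sums over parent sets are cheap. The pruning rule of Nikzad et al. (2025, Theorem 2), applied with parameter $\epsilon/n$, changes the posterior by at most $\epsilon$ in total variation. Sampling from the pruned posterior is thus also hard. Furthermore, Proposition 3 holds if each node is restricted to at most six candidate parents: its neighbors in $G^*$ and, for an edge node, the nodes of the incident edges. Such a restriction preserves (i) and (ii), and it retains all DAGs used to prove (iii).

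*Remark 2.* If $d=3$ and $m\ge n^2$ is polynomial, estimating arc probabilities remains NP-hard with the tolerance $0.49$ in place of $\epsilon_0$ (Suppl. A.4). In terms of the maximum absolute deviation, one can hardly improve on always answering $1/2$.

## 4 SUBEXPONENTIAL SAMPLING

We next show that the above networks are essentially the hardest regular ones.

**Theorem 4** (Suppl. A.6). *There is an algorithm that, given only the data, runs in expected time*

$$
\mathrm{poly}(n,m)\,\exp\!\Big(O\Big(\frac{n\log\log m}{\log m}\Big)\Big)
$$

*and has the following guarantee. For every $\delta$-regular network, under (2) and with probability $1-O(1/n)$ over the data, it computes $Z$ to within relative error $2^{-n}$ and draws a DAG from a distribution within total variation distance $2^{-n}$ of the posterior.*

Averaging $O(\epsilon^{-2}\log n)$ draws then gives all arc probabilities to within $\epsilon$, with high probability.

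### 4.1 Types

An equivalence class has at most $2^{dn}$ members, so its size can compensate for only $O(n/\log m)$ factors of $\theta$. We cannot simply list the classes with that many differences. Each extra arc has polynomially many possible locations, which gives $2^{\Theta(n)}$ classes when $m$ is polynomial. We therefore group the DAGs more coarsely.

Call a parent set $S$ of node $i$ *foreign* if $R\cup\{i\}\notin\mathcal C(G^*)$ for some nonempty $R\subseteq S$.

**Definition 3** (type). *Let $T$ be the set of nodes with a foreign parent set in $G$, and let $G^-$ be obtained from $G$ by deleting all arcs into $T$. The type of $G$ is the pair $(T,\mathcal C(G^-))$.*

Given $T\subseteq N$ and $\mathcal K\subseteq\mathcal C(G^*)$, a *base* of $(T,\mathcal K)$ is a DAG whose collection of subfamilies is $\mathcal K$ and in which the nodes of $T$ have no parents. The DAGs of type $(T,\mathcal K)$ are obtained, each once, by taking a base and giving the nodes of $T$ foreign parent sets that create no cycle.

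**Proposition 5** (Suppl. A.5). *Given $\mathcal C(G^*)$ and the local scores, one can sum $\pi(G)$ over the DAGs of type $(T,\mathcal K)$ in time $3^{|T|}\,\mathrm{poly}(n,m)$. If such DAGs exist, one can draw one of them proportionally to $\pi(G)$ within the same expected time.*

The key is that a node of $T$ has the same descendants in every base. Hence the acyclicity constraint on the foreign parent sets does not depend on the base, and the sum factorizes.

### 4.2 The Algorithm

Let $s_0=\lceil16(d+1)n/\log_2m\rceil$. Call $(T,\mathcal K)$ *small* if $|T|\le s_0$ and $|\mathcal C(G^*)\setminus\mathcal K|\le2^ds_0$.

**Algorithm S**

- **S1** Find $\mathcal C(G^*)$ by conditional independence tests.
- **S2** For every small type, compute its total score. Report the sum of these totals as the estimate of $Z$.
- **S3** Draw a small type proportionally to its total score.
- **S4** Draw a DAG of that type proportionally to its score, and return it.

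When S1 succeeds, the output follows exactly the posterior conditioned on the type being small.

## 5 CONCLUDING REMARKS

We have separated learning a network from approximating its posterior. On regular networks, the former takes polynomial time. Under Gap-ETH, the latter takes time $\exp(\Theta(n/\log m))$, up to a factor of $\log\log m$ in the exponent. More data thus help, but the data size must be squared to roughly halve the exponent. The lower bound applies to all randomized algorithms, so no choice of moves or pruning rules can make a sampler both fast and accurate on every regular network.

The results are asymptotic, and the constants are large. They do not imply that Gibby errs on the usual benchmarks, nor do we propose Algorithm S for practical use. They do locate a source of difficulty in the prior. If the prior of each DAG is divided by the size of its class, then by (4) and (6) the generating class receives posterior mass $1-o(1)$, and sampling takes polynomial time. That prior, however, is no longer a product over the nodes.

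Several questions remain. One is whether the factor $\log\log m$ is needed. Another is whether the hardness extends to order-modular priors, or to maximum indegree two. Finally, it would be useful to have a checkable condition on a learned graph that rules out much larger classes nearby, and thereby certifies that the posterior is easy.

---

# Supplementary Materials

## A PROOFS

This section proves the score bounds, analyzes the wires, constructs regular parameters, and establishes the two theorems.

### A.1 Proof of Proposition 1

**Typical data.** Let $D$ denote the Kullback–Leibler divergence. If $\hat g$ is the empirical distribution of $m$ draws from a distribution $g$ on $J$ points, then $\mathrm E\exp\big(\tfrac m2D(\hat g\|g)\big)\le2^{J-1}$ (Agrawal, 2020). Call $X$ *typical* if its empirical marginals $\hat f_S$ satisfy

$$
m\,D(\hat f_S\|f_S)\le2(d+3)\ln n\qquad\text{for all }S\text{ with }|S|\le d+2.
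$$

By Markov's inequality and a union bound, $X$ is typical with probability $1-O(1/n)$.

By (2), we have $\ln n=O(\ln m)$. For typical $X$, Pinsker's inequality therefore puts each of these marginals within total variation distance $o(m^{-1/4})$ of the true one. Since $f(z_S)\ge\beta^{|S|}$ by (R1), all the corresponding counts are $\Theta(m)$.

**Expanding the score.** Define

$$
\psi(S)=\ln M(S)-\sum_{t=1}^m\ln f\big(x_S^{(t)}\big),\qquad f_G(x)=\prod_if(x_i\mid x_{A_i}).
$$

The function $f_G$ is a probability distribution that factorizes along $G$. By (3), applied to $F(S)=\ln f(x_S)$, it depends only on $\mathcal C(G)$. Write $f_G(X)$ for the likelihood of the data under $f_G$.

Put $w(S)=-\tilde\psi(S)+\ln c$ if $|S|=2$, and $w(S)=-\tilde\psi(S)$ if $|S|>2$. Applying (3) to $\psi$ gives the identity

$$
\ln\frac{\pi(G)}{\pi(G^*)}=\ln\frac{f_G(X)}{f(X)}-\sum_{S\text{ extra}}w(S)+\sum_{S\text{ missing}}w(S). \tag{7}
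$$

For typical $X$ and $|S|\le d+1$, Stirling's formula in (1) yields

$$
\psi(S)=m\,D(\hat f_S\|f_S)-\tfrac12\big(r^{|S|}-1\big)\ln m+O(1).
$$

Let $\lambda(S)=(r-1)^{|S|}\ln m$. For nonempty $S$, the Möbius transform of the middle term is $-\lambda(S)/2$. The transform of the other terms has absolute value at most $2^{d+1}(d+3)\ln n+O(1)\le\kappa\ln n$. When $|S|\ge2$, both $\kappa\ln n$ and $\ln c$ are at most $\lambda(S)/4$, by (2). Hence

$$
\lambda(S)/4\le w(S)\le\lambda(S)\qquad\text{for }2\le|S|\le d+1. \tag{8}
$$

If $f$ factorizes along $G$, then $f_G=f$, and (7) and (8) give (5).

**The likelihood ratio.** For each faulty node $j$ of $G$, choose an earlier node $i\notin A_j$, values $z$, and a sign such that

$$
\xi_j(x)=\pm\,\mathbf 1[x_i=z_i,\;x_{A_j}=z_{A_j}]\,\big(\mathbf 1[x_j=z_j]-f(z_j\mid z_{A_j})\big)
$$

has mean at least $\delta$ under $f$. This function depends on at most $d+2$ variables, and $\delta\ge m^{-1/4}$. Its empirical mean on typical data is thus at least $\delta/2$.

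Suppose instead that the data are drawn from $f_G$, one point at a time and in the topological order of $G$. Then the $m\,v(G)$ terms $\xi_j(x^{(t)})$ are martingale differences bounded by $1$. By Azuma's inequality,

$$
\mathrm E_f\Big[\mathbf 1[X\text{ typical}]\,\frac{f_G(X)}{f(X)}\Big]=\Pr\nolimits_{f_G}(X\text{ typical})\le e^{-\delta^2mv(G)/8}\le e^{-v(G)\sqrt m/8}.
$$

From each equivalence class with $s\ge1$ differences, select a member that maximizes $v$. By Markov's inequality, the probability that $X$ is typical and this member violates

$$
\ln\frac{f_G(X)}{f(X)}\le(d+2)\,s(G)\ln n-v(G)\sqrt m/8 \tag{9}
$$

is at most $n^{-(d+2)s}$. Summing over the classes gives $\sum_{s\ge1}n^{-s}=O(1/n)$. If (9) holds for the selected member, it holds for its whole class. It also holds when $s(G)=0$, since then $f_G=f$ and $v(G)=0$.

**Combining the bounds.** Substitute (8) and (9) into (7), and note that $(d+2)\ln n\le\lambda(S)/8$. We obtain

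$$
\ln\frac{\pi(G)}{\pi(G^*)}\le-\frac18\sum_{S\in\mathcal D(G)}\lambda(S)+\frac54\sum_{S\text{ missing}}\lambda(S)-\frac{v(G)\sqrt m}{8}. \tag{10}
$$

We claim that every missing set $S$ contains a faulty node. Let $i$ be its head in $G^*$, and let $j$ be its last node in $G$. As $S\notin\mathcal C(G)$, some $j'\in S\setminus\{j\}$ is not in $A_j$. There are three cases.

- If $j=i$, then $j'$ is adjacent to $j$ in $G^*$.
- If $j\ne i$ and $i\notin A_j$, then $i$ is an earlier non-parent adjacent to $j$ in $G^*$.
- If $i\in A_j$, then the path $j'\to i\leftarrow j$ of $G^*$ is open given $A_j$.

In each case, (R3) shows that $j$ is faulty.

A node belongs to at most $(\Delta+1)2^d$ subfamilies of $G^*$. So the middle term of (10) is $O(v(G)\ln m)$, which is at most $v(G)\sqrt m/16$. This proves (4). $\square$

### A.2 Proof of Proposition 3

Neighbors and paths refer to $G^*$, while the order refers to $G$.

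Say that $j$ *sees* an earlier node $i$ if they are joined by a collider-free path of at most four arcs whose interior nodes are all later than $j$. If $i\notin A_j$, this path is open given $A_j$, and $j$ is faulty by (R3). Thus a node that is not faulty has every node it sees as a parent. In particular, *a node that sees four nodes is bad*. Note that every node sees its earlier neighbors.

**The shape of a clean wire.** Consider a clean wire. The last node of a block cannot be an inner node, as it would see four neighbors. Call block $t$ *forward* if its last node is $u_t$, and *backward* if it is $u_{t-1}$.

If block $t$ were forward and block $t+1$ backward, then $u_t$ would see five neighbors. Hence the backward blocks are exactly $1,\ldots,\tau$, for some $0\le\tau\le L$.

If $\tau\ge3$, then $u_2$ sees $a_3$, so the wire is marked. If $\tau\le1$, then $u_2$ sees $b_2,p_2,q_2$. In this case $a_3$ cannot be earlier than $u_2$, so the wire is not marked.

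**Claim (i).** Suppose the wires of adjacent vertices $u$ and $\bar u$ are both clean and marked. Then both have $\tau\ge2$. Consider the ten nodes of their first blocks other than $u_0$ and $\bar u_0$. Let $j$ be the last of them, and assume by symmetry that it lies in the wire of $u$.

- If $j=u_1$, it sees $b_1,p_1,q_1$. It also sees $a_2$, since block 2 is backward.
- If $j$ is $b_1$, $p_1$, or $q_1$, it sees the other four nodes among $a_1,b_1,p_1,q_1,u_1$.
- If $j=a_1$, it sees $b_1,p_1,q_1$. Let $\bar a_1$ be the counterpart of $a_1$ in the other wire. The path $a_1\leftarrow u_0\leftarrow y_{u\bar u}\to\bar u_0\to\bar a_1$ has no collider and ends at a node earlier than $j$. So $j$ also sees the first node along this path that is earlier than $j$.

In every case $j$ is bad, a contradiction.

**Claim (ii).** We first bound the score of a single DAG with $s$ differences and $h$ dirty wires. Each faulty node contributes to (4) a factor $e^{-\sqrt m/16}\le2^{-12L}$. A node with at least four parents can occur only if $d\ge4$. It is the head of a subfamily of size five, which is extra because $G^*$ has maximum indegree three. That subfamily contributes

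$$
m^{-(r-1)^5/8}\le\theta\,m^{-(r-1)^5/16}\le\theta\,2^{-12L}.
$$

Distinct heads give distinct subfamilies, and there are at least $h$ bad nodes. Therefore

$$
\pi(G)\le\pi(G^*)\,\theta^{s}\,2^{-12Lh}. \tag{11}
$$

Next we count the DAGs. Fix the equivalence class, the set of dirty wires, and the value $\tau$ of each clean wire. The class determines $\mathcal D(G)$ and the skeleton, so only the orientation remains to be chosen.

Call block $t$ of a clean wire *plain* if $t\notin\{\tau,\tau+1\}$ and no member of $\mathcal D(G)$ meets the block. A node lies in at most two blocks. So at most $hL+2k+2(d+1)s$ of all the blocks are not plain.

Every subfamily of $G^*$ that lies within a wire is a clique. Consequently, $G$ induces a moral orientation on each plain block: a changed adjacency or a v-structure would give a member of $\mathcal D(G)$ that meets the block.

For a plain forward block $t$, block $t-1$ is also forward, so $u_{t-1}$ has the parent $b_{t-1}$. A further parent in block $t$ would create an extra subfamily that meets block $t$. Thus $u_{t-1}$ is a source of the block, which has at most four orientations. Likewise, for a plain backward block $t$, the joint $u_t$ has the parent $a_{t+1}$ and is a source of the block. This leaves at most six orientations.

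A clean unmarked wire has $\tau\le2$, and so at most one plain backward block. There are thus at most $L\rho+k$ plain backward blocks in all.

The edges outside plain blocks are at most $s$ extra edges, at most $3k$ edges between edge nodes and wires, and at most eleven edges per remaining block. The number of DAGs is therefore at most

$$
4^{kL}\,(3/2)^{L\rho+k}\;2^{\,11hL+25k+(22d+23)s}.
$$

Multiply this by (11). There are at most $(L+2)^k$ choices for the dirty wires and the values $\tau$. By (6), summing over the classes contributes a factor

$$
\sum_{s\ge0}\big(n^{d+1}\theta\,2^{22d+23}\big)^s\le2.
$$

The total score is at most $2\Lambda\,(3/2)^{L\rho+k}\,2^{-Lh}\,2^{25k}(L+2)^k$, which implies the claimed bound.

**Claim (iii).** Let $I$ be a maximum independent set of $H$. We form DAGs as follows.

- For $u\notin I$, keep the arcs from $Y_u$ to $u_0$. Give each block $t$ any of the four moral orientations with source $u_{t-1}$.
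- For $u\in I$, give each block $t$ any of the six moral orientations with source $u_t$. Replace the arcs from $Y_u$ to $u_0$ by a fixed complete DAG on $Y_u\cup\{u_0\}$ with source $u_0$.

The sets $Y_u$ for $u\in I$ are disjoint. We obtain $4^{kL}(3/2)^{L\alpha}$ graphs of maximum indegree three. They are acyclic, since we may list first the wires of $I$, then the edge nodes, and then the other wires.

Let $W_u$ be the node set of the wire of $u$. Each chosen orientation of $W_u$ is moral, and hence Markov equivalent to the orientation in $G^*$. So it represents the marginal $f(x_{W_u})$. For $u\notin I$, its source is $u_0$, and it also represents the conditional distribution given $x_{u_0}$. For $u\in I$, we have

$$
\Big(\prod_{y\in Y_u}f(x_y)\Big)\,f(x_{u_0}\mid x_{Y_u})\,f(x_{W_u\setminus\{u_0\}}\mid x_{u_0})=f(x_{W_u})\,f(x_{Y_u}\mid x_{u_0}).
$$

Thus $f$ factorizes along each of our DAGs.

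The members of $\mathcal D(G)$ are exactly the subsets of size at least two of the sets $Y_u$ with $u\in I$. There are at most $4k$ of them, each of size at most three. The claim follows from (5). $\square$

### A.3 Regular Parameters

**Proposition 6.** *Let $G^*$ have at most three parents and five neighbors per node. In setting (I), one can generate in polynomial time tables that are $\delta$-regular with probability $1-o(1)$, for constants $\beta,\delta>0$. In setting (II), the random tables are $\delta$-regular with probability $1-o(1)$, for $\beta=1/4$ and $\delta=n^{-O(1)}$.*

*Proof.* We use the following result of Meek (1995). For each d-connection statement of a DAG, the corresponding conditional independence forces a nonzero polynomial in the table entries to vanish. The polynomial is a difference of two products of two marginals, so its degree is at most $2n$.

This has two consequences. First, every DAG has a faithful binary distribution with positive rational entries. We fix one for each DAG on at most $d+\ell+1$ nodes and call it the *template*. Second, suppose the free entries are drawn independently and uniformly from sets of size $4^n$. There are at most $n^22^n$ statements, so by the Schwartz–Zippel lemma, (R2) fails with probability at most $2n^32^{-n}$.

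*Setting (I).* For each node set $U$ of a path with at most $\ell$ arcs, draw an independent vector of bits indexed by $U$ from the template of the induced graph $G^*[U]$. Each node receives a bounded number of bits. Let $x_i$ consist of the bits of node $i$, padded with fair coins to length $\log_2r$. The resulting distribution factorizes along $G^*$, and its table entries are bounded below by a constant.

Suppose a path between $i$ and $j$, with node set $U$, is open given $S$. In the vector drawn for $U$, the bits of $i$ and $j$ are dependent given the bits of $S\cap U$. As there are finitely many templates, their value of $\mathrm{dep}$ is at least a constant $\delta_0>0$. All other bits are independent of this vector. Summing them out shows that $\mathrm{dep}(i,j\mid S)\ge r^{-d-2}\delta_0$.

Finally, add to each free table entry an independent uniform draw from $4^n$ equally spaced points in $[0,n^{-2}]$. This gives (R2) with high probability. It changes $f$ by $O(1/n)$ in total variation, so (R1) and (R3) persist with halved constants.

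*Setting (II).* First let the entries be uniform on the whole interval $[1/4,3/4]$. Fix $i,j,S$ as in (R3), and let $W$ consist of $S$ and the nodes of an open path of at most $\ell$ arcs. Condition on the tables of the nodes outside $W$. Then

$$
Q=\sum_z\big(f(z_i,z_j,z_S)f(z_S)-f(z_i,z_S)f(z_j,z_S)\big)^2
$$

is a polynomial of degree at most $d_0=4(d+\ell+1)$ in the $n_0=O(1)$ table entries of $W$. Also, $Q\le2^{d+2}\,\mathrm{dep}(i,j\mid S)^2$.

Consider the entries that ignore all parents outside $W$ and follow the template of $G^*[W]$. For these, the marginal on $W$ is the template, whatever the other tables are. So the maximum of $Q$ on $[0,1]^{n_0}$ is at least a positive constant.

The inequality of Brudnyi and Ganzburg (1973) states that, for every set $E\subseteq[0,1]^{n_0}$ of positive volume,

$$
\max_{[0,1]^{n_0}}|Q|\le\big(4n_0/\mathrm{vol}(E)\big)^{d_0}\,\sup_E|Q|.
$$

Hence $\Pr(Q\le\zeta)=O(\zeta^{1/d_0})$. Take $\zeta=n^{-(d+3)d_0}$ and a union bound over the $O(n^{d+2})$ triples. This gives (R3) with $\delta=n^{-O(1)}$, with probability $1-O(1/n)$.

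The draws from the grid can be coupled to differ from the continuous draws by $O(4^{-n})$. This changes $f$ by $O(n4^{-n})$ in total variation, and so preserves (R3) with $\delta/2$. Condition (R2) holds with high probability, as noted above. $\square$

### A.4 Proof of Theorem 2

There is an absolute constant $\gamma>0$ for which the following problem is NP-hard: given a graph $H$ with $k$ vertices and maximum degree three, and an integer $\alpha_0$, distinguish $\alpha\ge\alpha_0$ from $\alpha\le\alpha_0-\gamma k$. This follows from the PCP theorem (Arora et al., 1998) by the gap-preserving reductions of Papadimitriou and Yannakakis (1991) and Alimonti and Kann (2000). These reductions from 3-CNF formulas have linear size. So, under Gap-ETH and for $\gamma$ small enough, the problem has no randomized algorithm running in time $2^{o(k)}$.

Set $\eta=\gamma/5$ and $\epsilon_0=\eta/15$.

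**The instance.** Given $H$, build $G^*$ with the least $L$ for which

$$
L\ge20(r-1)^3\eta^{-1}\ln m(n),
$$

where $n$ is the resulting number of nodes. Such an $L$ exists because $\ln m(n)\le n^{1/3}$. As $m$ is nondecreasing, minimality gives $L\le40(r-1)^3\eta^{-1}\ln m$.

The conditions of Proposition 3 on $L$ now hold for large $k$, provided that $(r-1)^2\ge5360/\eta$ when $d\ge4$. Also, $5kL\le n\le6kL$, and so $k=\Theta(n/\log m)$.

Generate the tables by Proposition 6, and draw $m$ data points. In setting (II), we take $C$ large enough to ensure $m\ge\delta^{-4}$. With probability $1-o(1)$, the network is regular and the data satisfy (4) and (5). The construction takes time $\mathrm{poly}(n,m)$. This is $2^{o(k)}$ in general, and polynomial in $k$ if $m$ is polynomial in $n$.

**The posterior.** By the choice of $L$, we have $m^{4(r-1)^3k}\le e^{\eta kL/5}$. Moreover, $(k+1)^2(2^{28}L)^k=e^{o(kL)}$, since $L\to\infty$. Claims (ii) and (iii) of Proposition 3 thus bound the posterior probability of $\rho-h\le\alpha-\eta k$ by

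$$
(3/2)^{-\eta kL}\,e^{\eta kL/5+o(kL)}=e^{-\Omega(n)}.
$$

By claim (i), always $\rho\le\alpha$. Hence, with posterior probability $1-e^{-\Omega(n)}$,

$$
\rho-h>\alpha-\eta k\qquad\text{and}\qquad h<\eta k. \tag{12}
$$

**Sampling.** The sampler's output satisfies (12) with probability bounded away from zero. Take the vertices of the marked wires, and discard every vertex that has a marked neighbor. What remains is an independent set.

By claim (i), a vertex with a clean wire is discarded only if it has a neighbor with a dirty wire. Under (12), at least $\rho-3h>\alpha-3\eta k$ vertices therefore remain. If $\alpha\ge\alpha_0$, a constant number of repetitions of the whole experiment finds an independent set larger than $\alpha_0-\gamma k$ with probability at least $2/3$. In the other case, no such set exists.

**Arc probabilities.** The number of marked wires lies between $\rho$ and $\rho+h$. By (12), its posterior mean is within $\eta k+o(1)$ of $\alpha$. This mean is the sum of the probabilities of the $k$ arcs $a_3\to u_2$. Summing their estimates gives $\alpha$ to within $2\eta k+o(1)<\gamma k/2$.

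**Normalization.** By Proposition 3, the quantity $\ln(Z/\Lambda)/(L\ln(3/2))$ is within $\eta k$ of $\alpha$. We can compute $\Lambda$ directly. An error of $\epsilon_0n$ in $\ln Z$ changes the quantity by at most $15\epsilon_0k=\eta k$. Again we obtain $\alpha$ to within less than $\gamma k/2$.

In each case we decide the gap problem with bounded error, using a constant number of calls to the algorithm. Since $k=\Theta(n/\log m)$, both conclusions follow. $\square$

**Proof of Remark 2.** Take $L=k^2$ instead. Then $n=\Theta(k^3)$, and Proposition 3 applies because $d=3$ and $m\ge n^2$. The posterior probability of $\rho-h\le\alpha-1$ is at most $e^{O(k\log k)}(3/2)^{-L}=o(1)$. So, with posterior probability $1-o(1)$, the marked wires form a maximum independent set.

Fix a vertex $u$, and estimate the probability that its wire is marked to within $0.49$. If the estimate exceeds $1/2$, some maximum independent set contains $u$. We then select $u$ and delete it together with its neighbors. Otherwise some maximum independent set avoids $u$, and we delete $u$.

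A majority vote over polynomially many independent repetitions makes an invalid decision exponentially unlikely. Iterating, and solving graphs of bounded size directly, finds a maximum independent set. $\square$

### A.5 Proof of Proposition 5

**The bases form an equivalence class.** For each $i\in T$, introduce two new nodes, $i'$ and $i''$. Extend a base by the arcs $i'\to i\leftarrow i''$. The extended DAG has the subfamilies

$$
\mathcal K^+=\mathcal K\cup\big\{\{i,i'\},\{i,i''\},\{i,i',i''\}:i\in T\big\}.
$$

Conversely, consider any DAG whose subfamilies are $\mathcal K^+$. The nodes $i'$ and $i''$ are adjacent only to $i$, so $i$ is the head of $\{i,i',i''\}$. It has no other parent $j$, as $\{i,i',j\}\notin\mathcal K^+$. Deleting the new nodes therefore leaves a base.

Thus the bases, if there are any, correspond one-to-one to the members of a Markov equivalence class. The construction is in the spirit of interventional equivalence (Hauser and Bühlmann, 2012).

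The skeleton of the class is given by the pairs in $\mathcal K^+$. Its v-structures are given by the triples in $\mathcal K^+$ that span exactly two edges. The algorithm of Dor and Tarsi (1992) finds, in polynomial time, a DAG with a given skeleton and given v-structures whenever one exists. If it fails, or if the subfamilies of its output differ from $\mathcal K^+$, there is no base. Otherwise, the algorithms of Wienöbst et al. (2023) compute the number $B$ of members of the class, and draw one uniformly, in polynomial time.

**Two invariants.** All bases have the same subfamilies, and thus the same score. The nodes of $T$ have no parents in a base. Hence the product $P=\prod_{i\notin T}\pi_i(A_i)$ is the same for all bases.

Count each node among its own descendants. In an extended base, $i'$ is a source whose only child is $i$. A node $j\in N$ is therefore a descendant of $i\in T$ exactly when $j$ and $i'$ are d-connected given the empty set. Markov equivalent DAGs have the same d-connections. So the descendants of $i$ are the same in all bases.

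**Summing over foreign parent sets.** As in the blocked Gibbs move of Goudie and Mukherjee (2016), we group parent sets by their ancestors in $T$. For $S\subseteq N$, let $\mathrm{an}(S)$ be the set of nodes of $T$ that have a descendant in $S$ in a base.

Suppose we add to a base a parent set $S_i$ for each $i\in T$. Any cycle must pass through $T$. Between consecutive visits to $T$, it follows a path of the base and then one new arc. So the result is acyclic exactly when the directed graph on $T$ with parent sets $\mathrm{an}(S_i)$ has no cycle and no loop.

For $R\subseteq T\setminus\{i\}$, let $\phi_i(R)$ be the sum of $\pi_i(S)$ over the foreign parent sets $S$ of $i$ with $|S|\le d$ and $\mathrm{an}(S)=R$. The total score of the type is

$$
B\cdot P\cdot\sum_{(R_i)}\,\prod_{i\in T}\phi_i(R_i),
$$

where $(R_i)$ runs through the parent sets of all DAGs on $T$, with no indegree bound.

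For arbitrary nonnegative weights $\phi_i$, this sum can be computed, and a term drawn proportionally to its value, in $3^{|T|}\,\mathrm{poly}(|T|)$ arithmetic operations (Tian and He, 2009; Talvitie et al., 2019). We then draw each $S_i$ from its group proportionally to $\pi_i(S_i)$, and independently draw a uniform base.

The local scores are rationals with $\mathrm{poly}(n,m)$ bits. After clearing denominators, all operations are exact and take time $\mathrm{poly}(n,m)$ each. $\square$

### A.6 Proof of Theorem 4

Assume that the data are typical and satisfy (4). By Suppl. A.1, this has probability $1-O(1/n)$.

**Step S1.** We use the standard constraint-based procedure (Spirtes et al., 2000). For $|S|\le d$, the empirical value of $\mathrm{dep}(i,j\mid S)$ is within $o(m^{-1/4})$ of the true value. Say that $S$ *separates* $i$ and $j$ if the empirical value is below $m^{-1/4}/2$.

By (R3), adjacent nodes are never separated. Nonadjacent nodes are separated by the parent set of one of them. This identifies the skeleton.

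Suppose $S$ separates two nodes that have a common neighbor. By (R3), the path through that neighbor is not open given $S$. So the neighbor is a collider on the path exactly when it lies outside $S$. This identifies the v-structures.

The algorithm of Dor and Tarsi now gives a DAG equivalent to $G^*$, and hence $\mathcal C(G^*)$, in polynomial time. On other data, if no DAG of maximum indegree at most $d$ results, we stop.

**Accuracy.** Suppose $s(G)\le s_0$, and let $(T,\mathcal K)$ be the type of $G$. Each node of $T$ is the head of an extra subfamily, so $|T|$ is at most the number of extra subfamilies. Each member of $\mathcal C(G^*)\setminus\mathcal K$ is either missing or a subfamily of $G$ with its head in $T$. There are thus at most $2^ds_0$ such members, and the type is small.

An equivalence class has at most $2^{dn}$ members. By (4) and (6), the DAGs whose type is not small have total score at most

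$$
\pi(G^*)\,2^{dn}\sum_{s>s_0}m^{-s/16}\le\pi(G^*)\,2^{dn}\,m^{-s_0/16}\le2^{-n}Z.
$$

Steps S2–S4 sum and sample exactly over the remaining DAGs. This gives both accuracy claims.

**Running time.** Since $|\mathcal C(G^*)|\le2^dn$, the number of small types is at most $(en/s_0)^{(2^d+1)s_0}$. By Proposition 5, each takes time $3^{s_0}\,\mathrm{poly}(n,m)$. Finally, $n/s_0\le\log_2m$ and $s_0=O(1+n/\log m)$, which gives the stated bound. $\square$
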